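# A composition theorem and facet conditions for clique partitioning inequalities on arbitrary set systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that weighted $(s,T)$-inequalities of the clique partitioning polytope can be composed along an arbitrary system of sets $T$, provided their centres $s$ are distinct and lie outside these sets. One correction term for each pair of centres suffices, and it depends only on two weights and the size of one intersection. If the sets are not all equal and have enough private vertices, the corrections are optimal, and the result is a facet exactly when an overlap graph is connected. For unit weights we give three necessary conditions for a facet. They are sufficient under a colourability hypothesis, and for the Boolean quadric polytope they are necessary and sufficient without it. As an application, every flag triangulation of the disc or the sphere yields a facet. In general, recognizing the clique partitioning facets in this class is NP-complete.

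*Keywords:* Polyhedral combinatorics; Clique partitioning; Composition of facets; Cut polytope; List colouring

## 1. Introduction

Large facets of a combinatorial polytope can often be assembled from small ones. For the clique partitioning polytope, Bandelt, Oosten, Rutten and Spieksma [2] proved that a valid inequality defines a facet if it is suitably covered by smaller facets. Their theorem needs the valid inequality as input. In their concluding example they construct one from 2-partition inequalities that overlap in a tree-like pattern.

This suggests a question: if the pieces overlap in an arbitrary pattern, which inequality do they compose to? One might expect cycles of pieces, or edges shared by many pieces, to need corrections of their own. We prove that they never do, even when the pieces carry arbitrary positive integer weights.

The rest of this section gives the inequality, earlier work and notation. Section 2 contains the composition theorem and a facet criterion for arbitrary weights. Section 3 treats unit weights in more detail.

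### 1.1. The problem

Let $K_n=(V,E)$ be a complete graph. A partition of $V$ is represented by $x\in\{0,1\}^E$, where $x_{ij}=1$ if and only if $i$ and $j$ lie in the same part. The *clique partitioning polytope* $P$ is the convex hull of these vectors. It is full-dimensional.

Write $E(U)$ for the set of edges inside $U$, $E(U,W)$ for the set of edges between disjoint sets $U$ and $W$, and $x(D)=\sum_{e\in D}x_e$. For a vertex $s\notin T$ and a positive integer $b$, the *weighted $(s,T)$-inequality* [11] is

$$b\sum_{t\in T}x_{st}-x(E(T))\le\binom{b+1}{2}.\tag{1}$$

Now let $V$ be the disjoint union of nonempty sets $S$ and $T$. A *set system* assigns to each $s\in S$ a set $T_s\subseteq T$ with $|T_s|\ge2$ and a positive integer weight $b_s$. Sets may be repeated, and we assume $\bigcup_sT_s=T$. Facets obtained on this vertex set remain facets in every larger complete graph [2, Corollary 2.5].

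Put $F=\bigcup_sE(T_s)$ and

$$\gamma(p,q,c)=\bigl|\{(i,j)\in\mathbb Z^2: 1\le i\le p,\ 1\le j\le q,\ i+j\le c\}\bigr|.$$

Thus $\gamma$ is nondecreasing in $c$, equals $0$ for $c\le1$, and equals $pq$ for $c\ge p+q$. The *composed inequality* of the set system is

$$\sum_{s\in S}b_s\sum_{t\in T_s}x_{st}-x(F)-\sum_{\{s,r\}\in E(S)}\gamma(b_s,b_r,|T_s\cap T_r|)\,x_{sr}\le\sum_{s\in S}\binom{b_s+1}{2}.\tag{2}$$

In a sum of inequalities (1), an edge of $F$ would be charged once for every set containing it. In (2) it is charged only once.

### 1.2. Related literature

Grötschel and Wakabayashi introduced the 2-partition, 2-chorded path and 2-chorded even wheel inequalities [7], and composed 2-partition inequalities along a path [8]. The closest predecessor of (2) is Example 3.2 of [2]. There the weights are 1, the intersection graph is a block graph, and pairwise intersecting sets have equal pairwise intersections, each with at least two vertices. The facets in all these families are instances of (2).

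Oosten, Rutten and Spieksma [11] studied (1) and gave a procedure, called patching, for combining facets. If all sets $T_s$ are equal and large enough, (2) is an inequality of hypermetric type; see [5]. More recent families of facets appear in [9,10], and cut polytope facets indexed by graphs, constructed differently, appear in [1]. To our knowledge, neither the coefficients $\gamma$ nor the validity of (2) for arbitrary set systems has been given before.

### 1.3. Notation

We write (2) as $a^{\mathrm T}x\le a_0$. A pair in $E(T)$ is *covered* if it belongs to $F$. Distinct vertices $s,r\in S$ *overlap* if $|T_s\cap T_r|\ge2$, and this relation defines the *overlap graph* $(S,O)$. We put $z^+=\max\{z,0\}$.

The *slack* of a set $C\subseteq V$ is

$$\sigma(C)=\sum_{s\in C\cap S}\binom{b_s+1}{2}-a(E(C)),$$

and $C$ is *tight* if $\sigma(C)=0$. A *root* is a partition satisfying (2) with equality. A valid inequality (2) defines a facet if and only if it has a root and, in every equation $d^{\mathrm T}x=d_0$ satisfied by all roots, $d$ is a multiple of $a$.

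## 2. A composition theorem

We first prove validity, and then show that the correction terms are the right ones.

### 2.1. Pairs are enough

**Theorem 2.1.** *For every set system and every $C\subseteq V$ we have $\sigma(C)\ge0$. Hence (2) is valid for $P$, and a partition is a root if and only if all its parts are tight.*

**Proof.** The second statement follows from the first by summing over the parts. For the first we use a counting lemma.

**Lemma 2.2.** *Let $(A_s)$ be a finite family of finite sets with positive integer weights $b_s$, and put $c_{sr}=|A_s\cap A_r|$. Then*

$$\Phi:=\Bigl|\bigcup_sE(A_s)\Bigr|+\sum_{\{s,r\}}\gamma(b_s,b_r,c_{sr})-\sum_s\left(b_s|A_s|-\binom{b_s+1}{2}\right)\ge0.$$

We prove the lemma by induction on $\sum_sb_s+|\bigcup_sA_s|$. The empty family has $\Phi=0$. For $s\ne r$ define

$$\begin{aligned}
\alpha_{sr}&=\gamma(b_s,b_r,c_{sr})-\gamma(b_s-1,b_r,c_{sr}),\\
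\beta_{sr}&=\gamma(b_s,b_r,c_{sr})-\gamma(b_s,b_r,c_{sr}-1).
\end{aligned}$$

Among the integers $j=1,\dots,b_r$, the number $\alpha_{sr}$ counts those with $j\le c_{sr}-b_s$, and $\beta_{sr}$ counts those with $c_{sr}-b_s\le j\le c_{sr}-1$. Therefore

$$\alpha_{sr}+\beta_{sr}\ge\min\{b_r,\,c_{sr}-1\}.\tag{3}$$

*Case 1: $|A_s|\le b_s+\sum_{r\ne s}\alpha_{sr}$ for some $s$.* Lower $b_s$ by one, and discard $A_s$ if its weight becomes zero. This decreases $\Phi$ by at least $\sum_{r\ne s}\alpha_{sr}-(|A_s|-b_s)\ge0$, so the induction hypothesis gives $\Phi\ge0$.

*Case 2: $|A_s|-1\ge b_s+\sum_{r\ne s}\alpha_{sr}$ for all $s$.* Choose an element $t$ of the union, and number the sets containing it as $A_1,\dots,A_m$. For $i=1,\dots,m$ in turn, choose

$$R_i\subseteq A_i\setminus(\{t\}\cup R_1\cup\dots\cup R_{i-1})$$

as large as possible subject to $|R_i|\le b_i$. An earlier set $R_j$ contains at most $\min\{b_j,c_{ij}-1\}$ elements of $A_i$. By (3) and the case assumption,

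$$|R_i|\ge b_i-\sum_{j<i}\beta_{ij}.$$

Now delete $t$ from all sets. All pairs $\{t,u\}$ with $u\in\bigcup_iR_i$ disappear from $\bigcup_sE(A_s)$. Hence $\Phi$ decreases by at least

$$\sum_i|R_i|+\sum_{j<i}\beta_{ij}-\sum_ib_i\ge0,$$

and the induction hypothesis applies again. This proves the lemma.

To finish the proof of the theorem, apply the lemma to the sets $A_s=T_s\cap C$ with $s\in C\cap S$. Since $\bigcup_sE(A_s)\subseteq F\cap E(C)$ and $\gamma$ is nondecreasing in $c$, we obtain $\sigma(C)\ge\Phi\ge0$. □

The union of two disjoint tight sets $C_1,C_2$ is tight exactly when $a(E(C_1,C_2))=0$. If the union is a part of a root, splitting it into $C_1$ and $C_2$ gives another root. Every equation $d^{\mathrm T}x=d_0$ that holds for all roots then satisfies

$$d(E(C_1,C_2))=0.\tag{4}$$

We refer to this as the *split* $C_1\mid C_2$.

### 2.2. Composing facets

Call $t\in T$ *private* if all sets $T_s$ containing $t$ are equal. The next theorem asks for enough private vertices. These can be added to any set system without changing its pairwise intersections, so the hypothesis does not restrict the pattern of overlaps.

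**Theorem 2.3.** *Suppose that the sets $T_s$ are not all equal, and that there are pairwise disjoint sets $Q_s\subseteq T_s$ of private vertices with $|Q_s|=b_s$ for all $s\in S$.*

(a) *In every valid inequality that differs from (2) only on $E(S)$, the coefficient of $x_{sr}$ is at most $-\gamma(b_s,b_r,|T_s\cap T_r|)$.*

(b) *Inequality (2) defines a facet of $P$ if and only if the overlap graph is connected.*

**Proof.** For $A\subseteq T_s$ with $|A|\ge b_s$, the set $\{s\}\cup A$ has slack $\binom{|A|-b_s}{2}$. It is thus tight when $|A|$ is $b_s$ or $b_s+1$. In particular, the sets $\{s\}\cup Q_s$, completed by singletons, form a root $\Pi_0$.

For distinct $s,r\in S$ we construct a root $\Pi_{sr}$ in which $s$ and $r$ are the only vertices of $S$ sharing a part. Put $p=b_s$, $q=b_r$ and $k=\min\{|T_s\cap T_r|,p+q\}$. If $T_s=T_r$, let $I=Q_s\cup Q_r$. Otherwise let $I$ consist of any $k$ vertices of $T_s\cap T_r$; none of these is private. In both cases $|I|=k$.

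Let $C$ consist of $s$, $r$, the set $I$, $(p-k)^+$ vertices of $Q_s$ and $(q-k)^+$ vertices of $Q_r$. The last two groups are empty if $T_s=T_r$, and otherwise no pair between them is covered. Hence

$$\sigma(C)=\binom{(k-p)^+}{2}+\binom{(k-q)^+}{2}-\binom k2+\gamma(p,q,k).$$

There are $\binom k2$ pairs $(i,j)$ of positive integers with $i+j\le k$. The first two terms count those with $i>p$ and those with $j>q$, and no pair has both properties. So $\sigma(C)=0$. Adding the parts $\{v\}\cup Q_v$ for $v\in S\setminus\{s,r\}$, and singletons, gives $\Pi_{sr}$. Evaluating a valid inequality at $\Pi_{sr}$ proves (a).

For (b), suppose first that $S$ splits into two nonempty sets with no overlap between them. Then (2) is the sum of the composed inequalities of the two subsystems. Neither is a multiple of (2), so (2) does not define a facet.

Now let the overlap graph be connected. Every $T_s$ shares at least two vertices with some different set, so it contains two nonprivate vertices. Let $d^{\mathrm T}x=d_0$ hold for all roots.

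Take $A\subseteq T_s$ with $|A|=b_s$, and $t\in T_s\setminus A$. Then $\{s,t\}\cup A$ is a part of a root. Indeed, $|T_s|\ge2+\sum_{r:T_r=T_s}b_r$, so each other vertex $r$ with $T_r=T_s$ can be given $b_r$ unused vertices of $T_s$, while the remaining vertices $r$ keep $Q_r$. By (4),

$$d_{st}+\sum_{u\in A}d_{tu}=0.$$

Since $|T_s|\ge b_s+2$, exchanging one element of $A$ shows that $d_{tu}$ is independent of $u\in T_s\setminus\{t\}$. Thus $d$ has a constant value $-\lambda_s$ on $E(T_s)$, and $d_{st}=b_s\lambda_s$ for $t\in T_s$. By connectivity, all $\lambda_s$ have a common value $\lambda$.

Any one or two prescribed vertices of $T$ can be made singletons in $\Pi_0$. If such a vertex lies in $Q_r$, replace it by a nonprivate vertex of $T_r$ that is neither prescribed nor already used. Consequently every uncovered pair $\{t,u\}$ is a part of a root, and $d_{tu}=0$.

Similarly, let $t\in T\setminus T_s$. No pair between $t$ and $Q_s$ is covered, so $\{s,t\}\cup Q_s$ is a part of a root, and (4) gives $d_{st}=0$.

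We have shown that $d-\lambda a$ vanishes outside $E(S)$. Comparing $\Pi_0$ with the roots $\Pi_{sr}$ shows that it vanishes on $E(S)$ too. □

By Theorem 2.1 and part (a), under these hypotheses sequential lifting of the variables of $E(S)$ gives (2) in every order.

**Example 2.4.** Let $S=\{s,r\}$, $T_s=\{1,\dots,5\}$, $T_r=\{3,\dots,7\}$ and $b_s=b_r=2$. Then

$$2\sum_{t=1}^5x_{st}+2\sum_{t=3}^7x_{rt}-x(E(T_s)\cup E(T_r))-3x_{sr}\le6$$

defines a facet for $K_9$. The correction $3$ is smaller than the product $b_sb_r=4$ found in hypermetric inequalities.

## 3. Unit weights

From now on all weights are 1, and private vertices are no longer required. Inequality (2) becomes

$$\sum_{s\in S}\sum_{t\in T_s}x_{st}-x(F)-x(O)\le|S|.\tag{5}$$

If all sets are equal, this is a 2-partition inequality. Repeating each set $T_i$ of [2, Example 3.2] exactly $|S_i|$ times gives the inequality of that example.

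### 3.1. Facet conditions

We begin with the structure of tight sets. The proof averages the quadratic inequality used for a single 2-partition in [2, Section 3].

**Lemma 3.1.** *Let $C$ be tight. For $s\in C\cap S$, put $A_s=T_s\cap C$, and let $q_s-1$ be the number of vertices of $C\cap S$ overlapping $s$. Then*

(a) *every covered pair in $C$ lies in some $A_s$;*

(b) *if $s,r\in C\cap S$ overlap, then $A_s=A_r$;*

(c) *$|A_s|\ge q_s$ for all $s\in C\cap S$.*

**Proof.** We have $\sigma(C)=\Phi=0$ in the proof of Theorem 2.1. This gives (a), and shows that $|A_s\cap A_r|\ge2$ whenever $s,r\in C\cap S$ overlap.

Let $m_e$ be the number of sets $A_s$ containing the pair $e$. Since $m_e\le q_s$ for $e\in E(A_s)$,

$$0=\Phi=\sum_s\Bigl(\sum_{e\in E(A_s)}\frac1{m_e}+\frac{q_s-1}{2}-|A_s|+1\Bigr)\ge\sum_s\frac{(|A_s|-q_s)(|A_s|-q_s-1)}{2q_s}.$$

Every term on the right is nonnegative. Hence $|A_s|\in\{q_s,q_s+1\}$, and $m_e=q_s$ for all $e\in E(A_s)$. The latter means that $A_s\subseteq A_r$ whenever $r\in C\cap S$ overlaps $s$, and (b) follows by symmetry. □

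A *colouring* of $X\subseteq S$ chooses a colour $f(s)\in T_s$ for each $s\in X$, with different colours for overlapping vertices. It *avoids* the vertices of $T$ that it does not use.

A colouring of $S$ gives a root with parts $\{t\}\cup f^{-1}(t)$ for $t\in T$. Conversely, by Lemma 3.1 the overlap graph on a tight set $C$ is a disjoint union of cliques, each of which can be coloured from its common set $A_s\subseteq C$. Thus **(5) has a root if and only if $S$ has a colouring**.

**Definition 3.2.** The set system is *flexible* if every uncovered pair is avoided by some colouring of $S$, and, for every $s$, every pair in $T_s$ is avoided by some colouring of $S\setminus\{s\}$.

A pair in $E(T)$ is *free for* $X\subseteq S$ if it is uncovered, or lies in a set $T_r$ such that $r\notin X$ and $r$ overlaps no vertex of $X$.

For instance, greedy colouring shows that the system is flexible if each $s$ overlaps at most $|T_s|-3$ vertices.

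The *Boolean quadric polytope* $B$ is the convex hull of the incidence vectors $(z,x)=(\chi^C,\chi^{E(C)})$ for $C\subseteq V$. It is full-dimensional and linearly isomorphic to the cut polytope of $K_{n+1}$ [4]. By Theorem 2.1, the inequality

$$\sum_{s\in S}\sum_{t\in T_s}x_{st}-x(F)-x(O)\le\sum_{s\in S}z_s\tag{6}$$

is valid for $B$.

**Theorem 3.3.** *For a set system with unit weights, consider the following conditions:*

(i) *the overlap graph is connected;*

(ii) *for all $s\in S$ and $t\in T\setminus T_s$, some pair $\{t,u\}$ with $u\in T_s$ is free for $\{s\}$;*

(iii) *whenever $T_s\cap T_{s'}=\emptyset$, some pair $\{u,u'\}$ with $u\in T_s$ and $u'\in T_{s'}$ is free for $\{s,s'\}$.*

*These conditions are necessary for (5) to define a facet of $P$, and they are sufficient if the system is flexible. For every set system with unit weights, they are necessary and sufficient for (6) to define a facet of $B$.*

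**Proof.** If (i) fails, both inequalities decompose as in the proof of Theorem 2.3.

Suppose that a tight set $C$ contains $s\in S$ and $t\in T\setminus T_s$. By Lemma 3.1(c) there is $u\in A_s$. If $\{t,u\}$ is covered, it lies in some $A_r$. Then $A_r\ne A_s$, so $r\ne s$ and $r$ does not overlap $s$. Hence $\{t,u\}$ is free for $\{s\}$.

If (ii) fails for $s$ and $t$, both faces therefore satisfy $x_{st}=0$, and neither is a facet. The same argument with $u\in A_s$ and $u'\in A_{s'}$ shows that a failure of (iii) forces $x_{ss'}=0$.

Conversely, assume (i)–(iii) and flexibility. Every tight set $C$ with $|C\cap T|=2$ is a part of a root. Indeed, by Lemma 3.1(a) and flexibility, $S\setminus C$ has a colouring avoiding $C\cap T$.

Let $d^{\mathrm T}x=d_0$ hold for all roots. In each split below, both sides and their union are tight, and the union has two vertices in $T$. So (4) applies.

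1. For distinct $t,u\in T_s$, the split $\{s,t\}\mid\{u\}$ gives $d_{su}=-d_{tu}$. By symmetry $d_{st}=d_{su}$. By (i), there is $\lambda$ such that $d$ agrees with $\lambda a$ on $F$ and on all edges $\{s,t\}$ with $t\in T_s$. Replace $d$ by $d-\lambda a$. It remains to show that $d=0$.

2. For an uncovered pair, the split $\{t\}\mid\{u\}$ gives $d_{tu}=0$.

3. For distinct $t,u\in T_s\cap T_{s'}$, the split $\{s,t\}\mid\{s',u\}$ gives $d_{ss'}=0$.

4. Let $T_s\cap T_{s'}=\{t\}$. Choose $u\in T_s\setminus\{t\}$, colour $S\setminus\{s\}$ avoiding $\{t,u\}$, and give $s$ the colour $u$. Recolouring neither, one or both of $s,s'$ with $t$ gives four roots. Their alternating sum is the unit vector of $\{s,s'\}$, so $d_{ss'}=0$.

5. Let $t\in T\setminus T_s$, and choose $u$ by (ii). If $\{t,u\}$ is uncovered, use $\{s,u\}\mid\{t\}$. Otherwise use $\{s,u\}\mid\{r,t\}$, with $r$ as in Definition 3.2. In both cases the previous steps leave $d_{st}=0$.

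6. Let $T_s\cap T_{s'}=\emptyset$, and choose $u,u'$ by (iii). In the same way, $\{s,u\}\mid\{s',u'\}$ or $\{s,u\}\mid\{s',r,u'\}$ gives $d_{ss'}=0$.

Thus (5) defines a facet of $P$.

For $B$, assume only (i)–(iii). Since the empty set is tight, an equation holding on the face has the form $d(E(C))=\sum_{v\in C}h_v$ for all tight $C$. All the splits above then give (4) directly. In step 4, use the tight sets $\{t\}$, $\{s,t\}$, $\{s',t\}$ and $\{s,s',t\}$. Hence $d=\lambda a$. The sets $\{t\}$ and $\{s,t\}$ with $t\in T_s$ give $h_t=0$ and $h_s=\lambda$, so (6) defines a facet. □

Conditions (i)–(iii) can be tested in polynomial time. Conditions (ii) and (iii) hold whenever every $T_s$ is a maximal clique of the graph $(T,F)$. The next example shows that (i)–(iii) alone do not suffice for $P$.

**Example 3.4.** Take the set $\{1,2,3\}$ twice and the set $\{2,3,4\}$ once. Conditions (i)–(iii) hold, so (6) defines a facet of $B$. By Lemma 3.1(c), the numbers $\delta_C=|C\cap T|-|C\cap S|$ are nonnegative on the parts of a root, and they sum to 1. The 2-partition inequality for $S$ and $T$ has slack $\sum_C\binom{\delta_C}{2}=0$ at every root of (5). Hence (5) does not define a facet of $P$.

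### 3.2. Facets from triangulations

A simplicial triangulation of a surface is *flag* if every set of pairwise adjacent vertices lies in a triangle. In particular, its graph contains no $K_4$. Let $T$ be the set of vertices, $S$ the set of triangles, and $T_s$ the set of corners of $s$. Then (5) has coefficient $+1$ on the vertex–triangle incidences, and $-1$ on the edges of the triangulation and of its dual graph.

**Theorem 3.5.** *For every flag triangulation of the closed disc or the 2-sphere, (5) defines a facet of $P$.*

**Proof.** The dual graph is connected and every triangle is a maximal clique. So (i)–(iii) hold, and it remains to prove flexibility.

We use the theorem of Borodin [3] and of Erdős, Rubin and Taylor [6]. Suppose that a connected graph has lists with $|L(v)|\ge\deg v$ and has no proper colouring from them. Then equality holds for all $v$, and every block $K$ is complete or an odd cycle. Moreover, there are sets $L_K$, of size equal to the degree of $K$, such that $L(v)$ is the disjoint union of the $L_K$ with $v\in K$.

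Fix distinct $t,u\in T$. If they are adjacent, also fix a triangle $s_0$ containing both. Call a triangle *near* if it contains $t$ or $u$, and *far* otherwise. In the two cases below we colour the near triangles other than $s_0$, avoiding $t$ and $u$.

Give each far triangle the list of its corners not used by its near neighbours. Its list is at least as large as its number of far neighbours. Suppose that some component $R$ of the dual graph on the far triangles cannot be coloured from these lists. No three triangles share two corners, so the cited theorem shows that $R$ is a tree with two properties:

- (A) Every side of a triangle of $R$ is shared with a near triangle or another triangle of $R$.
- (B) The list of a triangle of $R$ consists of one colour for each incident edge of $R$, and that colour belongs to the lists at both ends of the edge.

Since there is no $K_4$, a far triangle has at most one neighbour containing $t$ and at most one containing $u$. By (A), $R$ has at least two triangles, and every leaf has a neighbour of each kind.

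*Case 1: $t$ and $u$ are adjacent.* Let $s_0=\{t,u,p\}$. The sides opposite to $t$ form a path or a cycle, the link of $t$. Delete the side $up$, and turn the remaining one or two paths into directed paths, with the one containing $u$ starting at $u$. Colour each remaining triangle at $t$ with the head of its opposite side. Do the same with $t$ and $u$ interchanged.

A second triangle $\{t,u,q\}$, if it exists, receives $q$ both times. The colours around $t$ are distinct, as are those around $u$. No other two near triangles share a side, since that would give a $K_4$. We thus have a colouring avoiding $t$ and $u$.

Consider a leaf $\{v,w,z\}$ of $R$, with neighbours $\{t,v,w\}$ and $\{u,w,z\}$. By flagness $\{t,u,w\}$ is a triangle. So $w\in\{p,q\}$, and the link of $w$ is the cycle $t,v,z,u$. At most one leaf can therefore have $w=p$, and some leaf has $w=q$. Its near neighbours have colours $v$ and $z$, so its list is $\{q\}$. Its neighbour across $vz$ does not contain $q$, contradicting (B).

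*Case 2: $t$ and $u$ are not adjacent.* Orient all triangles coherently, and write their corners in cyclic order. Give each triangle $(t,v,w)$ or $(u,v,w)$ the colour $v$. The colours around $t$ are distinct, as are those around $u$. Neighbours $(t,v,w)$ and $(u,w,v)$ also receive different colours.

If $R$ had three leaves, each would be adjacent to three disjoint connected sets: the triangles at $t$, the triangles at $u$, and the rest of $R$. This would give a $K_{3,3}$ minor in the planar dual graph. Hence $R$ is a path.

A near neighbour across a directed side of a far triangle removes the head of that side from the list. Write an end triangle of $R$ as $(p,v,w)$, with near neighbours across $pv$ and $vw$. Its list is $\{p\}$. By (B), the next triangle $(p,w,z)$ has $p$ in its list, so by (A) its side $zp$ leads to a third triangle of $R$. Since $R$ is a path, the side $wz$ leads to a near triangle, and the list of $(p,w,z)$ is $\{p,w\}$. By (B), the third triangle must contain $w$, which it does not.

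In both cases the colouring extends to all far triangles. The system is flexible, and Theorem 3.3 applies. □

**Example 3.6.** For a fan of triangles around a boundary vertex, (5) is the 2-chorded path inequality of [7] for a path of even length. For a wheel of at least four triangles around an interior vertex, it is the 2-chorded even wheel inequality of [7]. The octahedron and the icosahedron give facets for $K_{14}$ and $K_{32}$. More generally, the barycentric subdivision of any triangulated disc or sphere is flag, and so gives a facet.

### 3.3. Recognizing facets

Unless P = NP, the polynomial-time test for $B$ has no counterpart for the clique partitioning polytope.

**Theorem 3.7.** *Given a set system with unit weights, it is NP-complete to decide whether (5) defines a facet of $P$. This holds even for systems satisfying (i)–(iii).*

**Proof.** Since (5) is valid, $|E|$ affinely independent roots certify a facet.

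For hardness we use satisfiability with three restrictions: each clause has at least two literals, on distinct variables; two clauses share at most one variable; and each literal occurs in at most two clauses. This is NP-complete by the standard transformation in [12]. In a 3-CNF formula with three distinct variables per clause, replace each variable by $k\ge3$ copies $y_i$, each used for at most one occurrence. Then add the clauses $\bar y_i\vee y_{i+1}$, with indices modulo $k$.

Take nine disjoint copies of such a formula, and let $S_0$ be the set of their variables and clauses. Let $Z$ contain three *own* elements for each $s\in S_0$, and two elements for each occurrence of a variable in a clause. The set $T$ consists of $Z$ and all literals.

For $s\in S_0$, let $T_s$ consist of the literals of $s$ (both literals if $s$ is a variable), its own elements, and the elements of the occurrences involving $s$. Complete $S$ by $|Z|-8$ extra vertices with $T_s=Z$.

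Two vertices of $S_0$ overlap exactly when they are a variable and a clause containing it. The extra vertices overlap all others, so (i) holds.

Every $T_s$ is a maximal clique of $(T,F)$, as follows.

- For the set $Z$, any literal forms an uncovered pair with an own element from another copy of the formula.
- For $s\in S_0$, a literal outside $T_s$ forms an uncovered pair with an own element of $s$.
- For $s\in S_0$ and $t\in Z\setminus T_s$, the sets other than $Z$ containing $t$ belong to one variable, one clause, or a variable and a clause containing it. Together they contain at most one literal of $s$. Another literal of $s$ forms an uncovered pair with $t$.

Thus (ii) and (iii) hold.

Suppose that (5) defines a facet. Then it has a root, so $S$ has a colouring. The extra vertices use $|Z|-8$ distinct colours of $Z$, leaving at most eight for $S_0$. Hence one of the nine copies is coloured by literals alone. Declare the colour of each of its variables false. The colour of each clause is then a true literal, so the formula is satisfiable.

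Conversely, given a satisfying assignment, colour each variable with its false literal and each clause with a true literal. Let $e$ be any pair in $T$. A literal lies in at most three sets, so at most six vertices have their colour in $e$. Recolour each of them with an own element outside $e$. At least $|Z|-8$ colours of $Z\setminus e$ remain for the extra vertices. So $S$ has a colouring avoiding $e$. The system is flexible, and (5) defines a facet by Theorem 3.3. □
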